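# Differentially Private Linear Regression with Exactly Optimal Maximum Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest $\ell_\infty$ error, including the leading constant, that $\rho$-zero-concentrated differential privacy allows in high-dimensional linear regression. With $n$ samples, $d$ standard Gaussian features, Gaussian errors of variance $\sigma^2$ and small failure probability $\beta$, it is

$$(1+o(1))\,\sigma\left(\sqrt{\frac{2\log(d/\beta)}{n}}+\frac{\pi^{3/2}\sqrt{d/\rho}}{n}\right).$$

A similar formula holds for every sufficiently regular error density. A single one-pass algorithm attains it without knowing the density or its scale. The main tool is a noise distribution that, on our statistics, is asymptotically as private as standard Gaussian noise, but whose largest coordinate is about $\pi$ rather than $\sqrt{2\log d}$.

## 1 Introduction

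**Background & Motivation** In linear regression we observe records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $y_i\approx\langle\theta^*,x_i\rangle$ and wish to estimate $\theta^*$. Coefficients are often interpreted one at a time, so we want all of them to be accurate at once. That is, we want $\|\hat\theta-\theta^*\|_\infty$ to be small.

We also require $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) [BS16]. This means that replacing one record changes the output distribution by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

Our starting point is the private Theil-Sen estimator of [Ano22], which is both $\rho$-zCDP and $\sqrt{8d\rho}$-DP. For Gaussian data and $\theta^*\in[-r,r]^d$, the main theorem of that paper, written in terms of $\rho$, states that with probability $1-\beta$,

$$\|\hat\theta-\theta^*\|_\infty\le\sigma\cdot O\left(\sqrt{\frac{d\log(d/\beta)}{n}}+\frac{d^{3/2}\log(dr/\beta)}{n\sqrt\rho}\right)+\frac1r.\tag{1}$$

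Later work found the right powers of $d$ and the optimal Euclidean rate (Section 1.3). The $\ell_\infty$ error is more delicate, since the usual Gaussian noise costs an extra factor of $\sqrt{\log d}$. We ask: *What exactly does privacy cost when every coefficient must be accurate?*

**Inspiration for Our Approach** In high dimension, the privacy of additive noise is largely governed by its Fisher information [DSZ21]. The density $\frac1\pi\cos^2(z/2)$ on $[-\pi,\pi]$ has the same Fisher information as $\mathcal N(0,1)$, and no density on a shorter interval does [Bic81]. Bounded noise cannot provide zCDP, however. We repair this by softening all $d$ coordinates by one shared random amount.

We must also choose which statistic to perturb. Consider averages of $\psi(\text{residual})\cdot x_i$ under Gaussian errors. The sign function, which corresponds to median regression, has the least sensitivity. The identity, which corresponds to least squares, has the least variance. In the $\ell_\infty$ norm we can have both, because the two statistics differ appreciably in only a few coordinates. We use the first statistic and correct those coordinates using the second.

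---

**Algorithm 1** Private regression with softened cosine noise.

**Input:** $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$.

**Parameters:** Privacy $\rho\in(0,1]$, slack $\eta\in(0,\frac12]$, failure probability $\beta\in(0,\frac12]$, range $r\ge1$.

1. Let $L=\log(nr/\beta)$, $R=e^L$, $T=\lceil12L\rceil$ and $m=\lfloor\eta n/(2T+2)\rfloor$.
2. Form $2T+2$ batches of size $m$ and a last batch containing all remaining records. Each call below reads the next batch and its residuals $z_i=y_i-\langle\theta,x_i\rangle$ at the current $\theta$.
3. Set $\theta=0$.
4. Repeat $T$ times: $s\leftarrow\mathsf{Median}$, then $\theta\leftarrow\theta+\mathsf{Step}(\mathrm{clip}_s,\mathrm{clip}_s)$.
5. Let $s\leftarrow\mathsf{Median}$, then $(\psi_1,\psi_2)\leftarrow\mathsf{Scores}(s)$.
6. **Return** the projection $\hat\theta$ of $\theta+\mathsf{Step}(\psi_1,\psi_2)$ onto $[-r,r]^d$.

---

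### 1.1 Our Algorithm

Algorithm 1 computes a rough estimate, learns two score functions, and spends most of the data on one final update. Here $\mathrm{clip}_s$ is the projection onto $[-s,s]$. The subroutines use the parameters

$$\lambda=L/\eta,\qquad J=\lceil L^{1/8}\rceil,\qquad k=\lceil d/L^4\rceil.$$

**Median.** Let $\mathcal R=\{2^j/R:0\le j\le\lceil5L\rceil\}$. Round each $|z_i|$ up to an element $\tilde z_i$ of $\mathcal R$, using $\max\mathcal R$ if $|z_i|$ is larger than that. As in [Smi11; Ano22], sample $s\in\mathcal R$ with probability proportional to

$$\exp\left(-\tfrac{\sqrt\rho}{2}\max\big\{|\{i:\tilde z_i<s\}|,\ |\{i:\tilde z_i>s\}|\big\}\right).$$

**Scores$(s)$.** Divide $[-Js,Js)$ into cells $Q$ of length $s/J$. Count the residuals in each cell, add Laplace noise of scale $2/\sqrt\rho$, take the positive part, and divide by $m$. Call the result $\hat q_Q$.

A function $\psi$ is *feasible* if it is $J$-Lipschitz, affine on each cell, zero outside the cells, and satisfies $\sum_Q\hat q_Q\,\psi'|_Q=1$. Return a feasible $\psi_1$ minimizing $\|\psi\|_\infty$ and a feasible $\psi_2$ minimizing $\sum_Q\hat q_Q\sup_Q\psi^2$. If nothing is feasible, return zero for both.

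**The noise.** For $a\ge0$ and $z\in\mathbb R$, define

$$U_a(z)=\max_{|\tau|\le\lambda}\left\{\tau z-\int_0^\tau2\arctan(w)\,\mathrm dw-\frac{a\tau^2}{2}\right\}.\tag{2}$$

With $a=0$ and $\lambda=\infty$, this would give $e^{-U_0(z)}=\cos^2(z/2)$ on $[-\pi,\pi]$. Our noise $N\in\mathbb R^d$ has density

$$f(z)\propto\int_0^\infty\exp\Big(-\sum_{j=1}^dU_a(z_j)-\frac{(1+\eta)d}{2}\,a\Big)\,\mathrm da.\tag{3}$$

To sample it, draw $a$ from its marginal and then draw $d$ independent coordinates with density proportional to $e^{-U_a}$.

**Step$(\psi_1,\psi_2)$.** Write $x^\downarrow$ for $x$ with its entries sorted, and let $\mu=\mathbb E[g^\downarrow]$ for $g\sim\mathcal N(0,I_d)$. Set $\bar x_i=x_i$ if

$$\|x_i^\downarrow-\mu\|_2\le\eta\sqrt d/\lambda\quad\text{and}\quad\|x_i\|_\infty\le4\sqrt L,$$

and set $\bar x_i=0$ otherwise. On a batch of size $n'$, compute

$$A=\frac1{n'}\sum_i\psi_1(z_i)\bar x_i,\qquad B=\frac1{n'}\sum_i\psi_2(z_i)\bar x_i.$$

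For $D\in\mathbb R^d$, let $|D|_{(k)}$ be the $k$-th largest of the $|D_j|$, and let $\mathrm{Top}(D)_j=\mathrm{sign}(D_j)(|D_j|-|D|_{(k)})_+$. Return

$$A+\mathrm{Top}(B-A)+\frac{\Delta}{\sqrt{2\rho}}N,\qquad\text{where}\quad\Delta=\frac{2(1+2\eta)\sqrt d\,\|\psi_1\|_\infty+16\lambda\sqrt{2kL}\,\|\psi_2-\psi_1\|_\infty}{n'}.$$

In the range of Theorem 1.1, the algorithm makes one pass with $O(nd\log d)$ arithmetic operations. It also solves two convex programs in $O(L^{1/4})$ variables, evaluates the $d$ one-dimensional integrals defining $\mu$, and makes $O(dL)$ draws from explicit one-dimensional distributions. We treat these operations as exact.

### 1.2 Our Results

Let $p$ be an absolutely continuous probability density with finite Fisher information, and put

$$\mathcal I=\int\frac{(p')^2}{p},\qquad\mathcal V=\int|p'|\le\sqrt{\mathcal I}.$$

The records are drawn independently from the model

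$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\langle\theta^*,x_i\rangle+\sigma\xi_i,\qquad\xi_i\sim p\text{ independent of }x_i.\tag{4}$$

The optimal error turns out to be

$$t^*=\sigma\left(\sqrt{\frac{2\log(d/\beta)}{n\,\mathcal I}}+\frac{\pi\sqrt{2d/\rho}}{n\,\mathcal V}\right).$$

**Theorem 1.1 (Main Result).** *For every $\eta\in(0,\frac12]$ and every $p$ as above, there is a constant $K=K(\eta,p)$ such that the following holds. Let $\rho\in(0,1]$, $\beta\in(0,\frac12]$, $r\ge1$ and $L=\log(nr/\beta)$, and suppose that*

$$d\ge L^6\qquad\text{and}\qquad n\ge KdL^2/\sqrt\rho.\tag{5}$$

*Run Algorithm 1 with slack equal to a sufficiently small absolute constant times $\eta$. It is $\rho$-zCDP and $\sqrt{8d\rho}$-DP, and it depends on neither $p$ nor $\sigma$. For all $\theta^*\in[-r,r]^d$ and $\sigma>0$, under (4),*

$$\mathbb P\left[\|\hat\theta-\theta^*\|_\infty\le(1+\eta)\,t^*+K\sigma\sqrt{\frac{\log L}{n}}+\frac1r\right]\ge1-\beta.$$

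**Theorem 1.2 (Lower Bound).** *Suppose also that $\int|p'|^3/p^2<\infty$. For every $\eta\in(0,\frac12]$ there is $K=K(\eta,p)$ such that the following holds when $\rho\le1$, (5) is satisfied, $\beta\le1/K$ and $r\ge\max\{1,Kt^*\}$. Let $\hat\theta$ be any $\rho$-zCDP estimator, possibly depending on $p$ and $\sigma$. If $\mathbb P[\|\hat\theta-\theta^*\|_\infty\le t]\ge1-\beta$ for all $\theta^*\in[-r,r]^d$, then $t\ge(1-\eta)t^*$.*

Some comments on these statements follow.

**Accuracy Guarantee** Fix $\sigma$ and a density $p$ as in Theorem 1.2. Let $d\to\infty$ and $\beta\to0$, with $r\ge n$, $L=d^{o(1)}$ and $n\sqrt\rho/(dL^2)\to\infty$. The last two terms in Theorem 1.1 are then $o(t^*)$, so *the minimax error is $(1+o(1))\,t^*$*. This holds whichever term of $t^*$ is larger. When the two are comparable, they add linearly rather than in quadrature.

Compared with (1), the sampling term of $t^*$ is smaller by a factor of order $\sqrt d$, and the privacy term by a factor of order $d\log(dr/\beta)$.

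**Pure DP vs. Approximate DP** Our privacy guarantees are the same as those of [Ano22]. For $\tilde\varepsilon\le1$ and $\tilde\delta\le1/e$, taking $\rho=\tilde\varepsilon^2/(9\log(1/\tilde\delta))$ gives $(\tilde\varepsilon,\tilde\delta)$-DP [BS16]. The privacy term is then $O\big(\sigma\sqrt{d\log(1/\tilde\delta)}/(\tilde\varepsilon n)\big)$. We claim optimality only among zCDP estimators.

**Distributional Assumptions** Privacy holds for all inputs. Accuracy needs Gaussian features with known covariance, as in [Ano22]. The errors may be skewed, multimodal or heavy-tailed.

**Parameters** The bound (1) exceeds $\sigma$ until $n$ is of order $d^{3/2}/\sqrt\rho$, whereas (5) is nearly linear in $d$. Our result is high-dimensional, though. If $d<L^6$, we can append artificial Gaussian features and apply Theorem 1.1 in dimension $\lceil L^6\rceil$. This costs polylogarithmic factors, and (1) can then be better.

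### 1.3 Related Work

Sample complexity nearly linear in $d$ was obtained in [LKO22; VTJ22]. Brown et al. [BDE+24] showed that, when no gradient is clipped, the iterates of private gradient descent are Gaussian and nearly centered at the least squares solution. They used this to give coordinate-wise confidence intervals. The powers of $d$ in $t^*$ are therefore not new.

The sharpest previous results that we know concern Euclidean error under Gaussian errors. Bombari, Luo, Seroussi and Mondelli [BLSM25] determine the zCDP minimax risk up to constant factors when $n$ is proportional to $d$. Chen, Ding, Majid and McKelvie [CDMM26] obtain the optimal constant on the sampling term under pure DP, with the privacy terms given up to logarithms. We obtain the optimal constants on both terms, in the $\ell_\infty$ norm and for unknown error densities. Unknown covariance, which we do not treat, is handled in [BHH+24; ABMT25].

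For counting queries, the factor $\sqrt{\log d}$ was reduced in [SU16] and removed in [GKM21; DK22], without sharp constants. Dagan and Kur [DK22] do this with bounded noise. Cosine-squared noise was proposed in [FS19], where Fisher information itself is the measure of privacy. The functions $U_a$ are the Moreau envelopes of $U_0$. Our addition is the mixture (3), which turns the Fisher information heuristic into a bound on Rényi divergences of all orders.

The tradeoff between the variance and the supremum of a score function is due to Hampel [Ham74], and was applied to privacy in [Ave21]. Learning the score and then taking one step is the classical route to adaptive estimation [Bic82]; see [CS26] for recent non-private results. The second half of our lower bound combines the score attack [CWZ23] with the van Trees argument [GL95].

## 2 Examples

This paper is theoretical. We ran no experiments, and the constant $K$ produced by our proofs is large. The leading terms, however, are explicit. Write

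$$t^*=\sigma\Big(c_1\sqrt{\log(d/\beta)/n}+c_2\sqrt{d/\rho}\,/n\Big).$$

Both theorems apply to each of the following standard densities.

| Errors | $\mathcal I$ | $\mathcal V$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
| Gaussian | $1$ | $\sqrt{2/\pi}$ | $\sqrt2$ | $\pi^{3/2}$ |
| Laplace | $1$ | $1$ | $\sqrt2$ | $\sqrt2\,\pi$ |
| Logistic | $1/3$ | $1/2$ | $\sqrt6$ | $2\sqrt2\,\pi$ |
| Cauchy | $1/2$ | $2/\pi$ | $2$ | $\pi^2/\sqrt2$ |

## A Proof of Main Result

Theorem 1.1 follows from Proposition A.1 (privacy) and Proposition A.5 (accuracy), after dividing $\eta$ by an absolute constant.

**Proposition A.1 (Privacy).** *Algorithm 1 is $\rho$-zCDP and $\sqrt{8d\rho}$-DP.*

We first show that $\log f$ has a small gradient everywhere. Symmetry then makes this gradient sub-Gaussian in the relevant directions, and a sub-Gaussian gradient implies zCDP.

**Lemma A.2.** *Equation (3) defines a positive $C^1$ density that is invariant under permutations and sign changes of the coordinates. At every point,*

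$$\|\nabla\log f\|_\infty\le\lambda\qquad\text{and}\qquad\|\nabla\log f\|_2^2\le(1+\eta)d.$$

*If $d\le n$, then $\|N\|_\infty\le\pi+5\eta+8L^2/(\eta^2d)$ with probability at least $1-2R^{-4}$.*

*Proof.* The maximand in (2) is strictly concave, so it has a unique maximizer $\tau=\tau_a(z)$. The function $U_a$ is even and nonnegative, and the envelope theorem gives

$$\partial_zU_a=\tau,\qquad\partial_aU_a=-\tau^2/2.$$

Let $z_a=2\arctan\lambda+a\lambda$. For $|z|<z_a$ we have $z=2\arctan\tau+a\tau$, and otherwise $\tau=\pm\lambda$. Hence $\tau$ is Lipschitz in $z$, with $\partial_z\tau\le(1+\tau^2)/2$.

Let $Z(a)=\int e^{-U_a}$. Under the density $e^{-U_a}/Z(a)$, integration by parts gives

$$\mathbb E\tau^2=\mathbb E\,\partial_z\tau\le(1+\mathbb E\tau^2)/2,$$

so $\mathbb E\tau^2\le1$. Thus $(\log Z)'=\mathbb E\tau^2/2\le1/2$. The marginal weight of $a$ in (3) is $Z(a)^de^{-(1+\eta)da/2}$, whose logarithmic derivative is therefore at most $-\eta d/2$. It follows that (3) is normalizable and that $\mathbb P[a>y]\le e^{-\eta dy/2}$.

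Fix $z\in\mathbb R^d$. Let $W(a)$ be the integrand in (3), and let $\vec\tau_a=(\tau_a(z_j))_{j\le d}$. Then $-\nabla\log f(z)$ is the $W$-weighted average of $\vec\tau_a$, which gives the $\ell_\infty$ bound. Moreover,

$$\frac12\int_0^\infty\big(\|\vec\tau_a\|_2^2-(1+\eta)d\big)W(a)\,\mathrm da=\int_0^\infty W'(a)\,\mathrm da=-W(0)\le0.$$

Jensen's inequality now gives the $\ell_2$ bound.

Finally, $a\le8L/(\eta d)$ except with probability $R^{-4}$. Given $a$, the density of $N_j$ is proportional to $e^{-\lambda|z|}$ beyond $z_a\le\pi+a\lambda$. So $|N_j|>\pi+a\lambda+5\eta$ has probability at most $e^{-5\eta\lambda}=R^{-5}$. Take a union bound over the $d\le R$ coordinates. ∎

Let $S=-\nabla\log f(N)$. For $v\in\mathbb R^d$, let $[v]$ be the least $c\ge0$ such that $\mathbb E\,e^{w\langle S,v\rangle}\le e^{w^2c^2/2}$ for all $w\in\mathbb R$. By Hölder's inequality, $[\cdot]$ is a seminorm.

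**Lemma A.3.** *For every $v$ we have $[v]\le\lambda\|v\|_2$. For every input record, both $[\bar x_i]$ and $\|\bar x_i\|_2$ are at most $(1+2\eta)\sqrt d$.*

*Proof.* The law of $S$ is invariant under sign changes. Hence

$$\mathbb E\,e^{w\langle S,v\rangle}=\mathbb E\prod_j\cosh(wS_jv_j)\le e^{w^2\lambda^2\|v\|_2^2/2}.$$

Let $g\sim\mathcal N(0,I_d)$ be independent of $S$. Jensen's inequality and the exchangeability of $S$ give

$$\mathbb E\,e^{w\langle S,\mu\rangle}\le\mathbb E\,e^{w\langle S,g^\downarrow\rangle}=\mathbb E\,e^{w\langle S,g\rangle}=\mathbb E\,e^{w^2\|S\|_2^2/2}\le e^{w^2(1+\eta)d/2}.$$

The same holds for every permutation of $\mu$. A nonzero $\bar x_i$ is such a permutation plus a vector of length at most $\eta\sqrt d/\lambda$. Both bounds follow from the triangle inequality, using $\|\mu\|_2\le\sqrt d$ and $\lambda\ge1$. ∎

The next lemma is a continuous form of the group privacy argument in [BS16].

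**Lemma A.4.** *For all $v$ and all $\alpha>1$, we have $D_\alpha(N+v\,\|\,N)\le\alpha[v]^2/2$.*

*Proof.* For $s\in[0,1]$, let $\ell_s(z)=\log f(z-sv)$ and $\dot\ell_s=\partial_s\ell_s$. The definition of $[v]$ and a translation give

$$\log\int e^{\ell_s+w\dot\ell_s}\,\mathrm dz\le w^2[v]^2/2\qquad\text{for all }s\text{ and }w.$$

Let $G(s)=\alpha(\alpha-1)/(\alpha-s)$. Then $G(0)=\alpha-1$, $G(1)=\alpha$ and $G^2/G'=\alpha(\alpha-1)$. In particular, $G'$ is a probability density on $[0,1]$. Differentiating $G(s)\ell_s$ shows that

$$\alpha\ell_1-(\alpha-1)\ell_0=\int_0^1\Big(\ell_s+\frac{G(s)}{G'(s)}\dot\ell_s\Big)G'(s)\,\mathrm ds.$$

Hölder's inequality with weights $G'(s)\,\mathrm ds$ gives

$$\log\int e^{\alpha\ell_1-(\alpha-1)\ell_0}\,\mathrm dz\le\frac{[v]^2}{2}\int_0^1\frac{G^2}{G'}\,\mathrm ds=\alpha(\alpha-1)\frac{[v]^2}{2}.$$

The left side equals $(\alpha-1)D_\alpha(N+v\,\|\,N)$. ∎

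*Proof of Proposition A.1.* Each record is read by one call, so it suffices to analyze each call with the earlier outputs fixed. $\mathsf{Median}$ and $\mathsf{Scores}$ are $\sqrt\rho$-DP, by the guarantees of the exponential and Laplace mechanisms [DR14]. They are therefore $\rho/2$-zCDP [BS16].

Now replace one record in a call to $\mathsf{Step}$. By Lemma A.3, $A$ changes by at most $2(1+2\eta)\sqrt d\,\|\psi_1\|_\infty/n'$ in both $[\cdot]$ and $\|\cdot\|_2$.

Each coordinate of $B-A$ changes by at most $\gamma=8\sqrt L\,\|\psi_2-\psi_1\|_\infty/n'$, and so does $|B-A|_{(k)}$. The vector $\mathrm{Top}(B-A)$ always has fewer than $k$ nonzero entries. It therefore changes in at most $2k$ coordinates, by at most $2\gamma$ in each.

By Lemma A.3, the total change $v$ satisfies $[v]\le\Delta$ and $\|v\|_2\le\Delta$. If $\Delta=0$, the output is constant. Otherwise, Lemma A.4 applied to $\sqrt{2\rho}\,v/\Delta$ gives $\rho$-zCDP. The $\ell_2$ gradient bound in Lemma A.2 gives $\sqrt{2(1+\eta)d\rho}$-DP. ∎

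We turn to accuracy. From now on, $c$ and $C$ are positive constants depending only on $\eta$ and $p$, while $O(\eta)$ hides an absolute constant. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$, for fixed $\eta$ and $p$, uniformly in all other parameters. Note that (5) forces $L$, $J$ and $d$ to tend to infinity with $K$.

**Proposition A.5 (Accuracy).** *Assume (4) and (5) with $K$ large enough, and let $\theta^*\in[-r,r]^d$. With probability at least $1-\beta$, Algorithm 1 with slack $\eta$ satisfies*

$$\|\hat\theta-\theta^*\|_\infty\le(1+O(\eta))\,t^*+C\sigma\sqrt{(\log L)/n}+1/r.$$

We analyze in turn the truncation of the features, the rough estimate, the learned scores and the last step.

"With high probability" (w.h.p.) means with probability at least $1-R^{-2}$, conditionally on the earlier calls. We use $O(L)$ such events, so together they fail with probability at most $\beta/2$. If $\sigma>R$, then $t^*\ge2r$ and the final projection proves the proposition. We therefore assume $\sigma\le R$.

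**Lemma A.6.** *W.h.p., $\bar x_i=x_i$ for all $i$.*

*Proof.* The $\ell_\infty$ condition fails for some $i$ with probability at most $2ndR^{-8}$.

Let $g,g'$ be independent standard Gaussian vectors, and let $F_g,F_{g'}$ be the empirical distribution functions of their entries. With $\Phi$ the Gaussian distribution function,

$$\mathbb E\|g^\downarrow-g'^\downarrow\|_1=d\int\mathbb E|F_g-F_{g'}|\le\sqrt{2d}\int\sqrt{\Phi(1-\Phi)}\le C\sqrt d.$$

Also $\mathbb E\|g^\downarrow-g'^\downarrow\|_\infty\le C\sqrt L$. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, Jensen's inequality and Cauchy–Schwarz give $\mathbb E\|g^\downarrow-\mu\|_2\le C(dL)^{1/4}$.

Sorting is 1-Lipschitz in $\ell_2$. By Gaussian concentration, $\|x_i^\downarrow-\mu\|_2\le C(dL)^{1/4}+3\sqrt L$ for all $i$, except with probability $R^{-3}$. This bound is $o(\sqrt d/L)$ because $d\ge L^6$. ∎

We may thus analyze the algorithm with $x_i$ in place of $\bar x_i$. Let $h=\theta^*-\theta$ be the current error. A fresh residual is $z=\langle h,x\rangle+\sigma\xi$, and its density is at most $\|p\|_\infty/\sigma\le\mathcal V/\sigma$. For bounded Lipschitz $\psi$, Gaussian integration by parts gives

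$$\mathbb E[\psi(z)x]=\mathbb E[\psi'(z)]\,h.\tag{6}$$

Put $\bar\sigma=\max\{\sigma,1/R\}$ and $\omega=\sqrt{L/m}+\sqrt{d/\rho}\,/m$. Since $m\ge cn/L\ge cKdL/\sqrt\rho$,

$$\sqrt d\,\omega=o(1)\qquad\text{and}\qquad\sigma\omega\le CL\,t^*.\tag{7}$$

**Lemma A.7.** *If $\|h\|_2\le2R$, then w.h.p. $\mathsf{Median}$ returns $s$ such that $\mathbb P[|z|\le s]\ge\frac13$ and $c\sigma\le s\le C(\bar\sigma+\|h\|_2)$.*

*Proof.* At an empirical median of the $\tilde z_i$, both counts in the exponent are at most $m/2$. By the utility bound for the exponential mechanism [DR14, Thm. 3.11], both counts at $s$ are at most $m/2+CL/\sqrt\rho\le0.6m$, except with probability $R^{-3}$. Hoeffding's inequality and a union bound over $\mathcal R$ then give, w.h.p.,

$$\mathbb P[\tilde z\ge s]\ge\tfrac13\qquad\text{and}\qquad\mathbb P[\tilde z\le s]\ge\tfrac13.$$

By the first inequality, either $s=1/R$ or $\mathbb P[|z|>s/2]\ge\frac13$. In both cases $s\le C(\bar\sigma+\|h\|_2)<\max\mathcal R$. The second inequality therefore says that $\mathbb P[|z|\le s]\ge\frac13$. The bound on the density of $z$ then gives $s\ge c\sigma$. ∎

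**Lemma A.8.** *On the intersection of $O(L)$ high-probability events, line 4 ends with $\|h\|_\infty\le C\bar\sigma\omega$.*

*Proof.* Consider a round that starts with $\|h\|_2\le2R$. Here $B=A$. By (6) and Lemma A.7, $\mathbb EA=bh$ for some $b\in[\frac13,1]$.

The summands of $A_j$ are at most $s|x_{ij}|$ in absolute value, so they are sub-Gaussian and $\|A-bh\|_\infty\le Cs\sqrt{L/m}$ w.h.p. By Lemma A.2, w.h.p. the added noise is at most $Cs\sqrt{d/\rho}\,/m$ in each coordinate. By (7), the next error $h^+$ satisfies

$$\|h^+\|_\infty\le\tfrac23\|h\|_\infty+C(\bar\sigma+\sqrt d\,\|h\|_\infty)\,\omega\le\tfrac34\|h\|_\infty+C\bar\sigma\omega.$$

Initially $\|h\|_\infty\le r$, so by induction $\|h\|_2\le\sqrt d\,r+o(\bar\sigma)\le2R$ in every round. Finally, $(3/4)^Tr\le R^{-2}\le\bar\sigma\omega$. ∎

From here on, $h$ is the error after line 4, and $s$ is the median from line 5. The next two lemmas assume $\sigma\ge1/R$. In that case, on the events above,

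$$\|h\|_\infty\le CL\,t^*,\qquad\|h\|_\infty=o(\sigma/\sqrt d),\qquad c\sigma\le s\le C\sigma,\tag{8}$$

and every feasible $\psi$ satisfies $\|\psi\|_\infty\le J^2s\le CL^{1/4}\sigma$.

**Lemma A.9.** *W.h.p., $|\mathbb E\psi_l'(z)-1|\le L^{-2}$ for $l=1,2$, and*

$$\|\psi_1\|_\infty\le(1+o(1))\,\sigma/\mathcal V,\qquad\mathbb E\psi_2(z)^2\le(1+o(1))\,\sigma^2/\mathcal I.$$

*Proof.* By Hoeffding's inequality and the Laplace tail bound, w.h.p. all $2J^2$ cells satisfy

$$|\hat q_Q-\mathbb P[z\in Q]|\le C\sqrt{L/m}+CL/(m\sqrt\rho)\le L^{-3}.$$

So every feasible $\psi$ has $|\mathbb E\psi'(z)-1|\le2J^3L^{-3}\le L^{-2}$ and

$$\mathbb E\psi(z)^2\le\sum_Q\hat q_Q\sup_Q\psi^2+o(\sigma^2).$$

Fix a smooth, compactly supported $\varphi$ with $\mathbb E\varphi'(\xi)=1$. Let $\phi$ be the piecewise linear interpolant of $\sigma\varphi(\cdot/\sigma)$ at the multiples of $s/J$. By (8), the mesh is $o(\sigma)$, the cells cover the support of $\phi$ for large $K$, and $z/\sigma$ equals $\xi$ plus an independent Gaussian of variance $o(1)$. Since $\varphi$ and $\varphi'$ are bounded and Lipschitz,

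$$\sum_Q\hat q_Q\,\phi'|_Q=1+o(1),\qquad\sum_Q\hat q_Q\sup_Q\phi^2=\sigma^2\big(\mathbb E\varphi(\xi)^2+o(1)\big).$$

As $J\to\infty$, a multiple $(1+o(1))\phi$ is feasible. Consequently

$$\|\psi_1\|_\infty\le\sigma\big(\|\varphi\|_\infty+o(1)\big),\qquad\mathbb E\psi_2(z)^2\le\sigma^2\big(\mathbb E\varphi(\xi)^2+o(1)\big).$$

It remains to choose $\varphi$, separately for each bound. We have $\mathbb E\varphi'(\xi)=-\int\varphi p'$. Approximating $-\mathrm{sign}(p')/\mathcal V$ almost everywhere, with the same uniform bound, shows that $\inf\|\varphi\|_\infty\le1/\mathcal V$. Approximating $-p'/(p\,\mathcal I)$ in $L^2(p)$ shows that $\inf\mathbb E\varphi(\xi)^2\le1/\mathcal I$. ∎

The last batch has size $n'\ge(1-\eta)n$. We now show that its two statistics are close in all but a few coordinates.

**Lemma A.10.** *In the last step, w.h.p. $|B-A|_{(k)}\le C\sigma\sqrt{(\log L)/n}+o(t^*)$.*

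*Proof.* Let $\psi=\psi_2-\psi_1$ and $b=\mathbb E\psi'(z)$. Lemma A.9 gives $\mathbb E\psi(z)^2\le C\sigma^2$ and $|b|\le2L^{-2}$. By (8), $\|bh\|_\infty=o(t^*)$.

Let $v$ be a unit vector parallel to $h$. The components of the $x_i$ orthogonal to $v$ are independent of the residuals. We can therefore write

$$B-A-bh=wv+\nu g,$$

where $g\sim\mathcal N(0,I_d)$, $\nu^2=(n')^{-2}\sum_i\psi(z_i)^2$ and $w=\langle B-A-bh,v\rangle-\nu\langle g,v\rangle$.

Hoeffding's inequality gives $\nu\le C\sigma/\sqrt n$ w.h.p. By (6) and sub-Gaussian concentration, $|w|\le CL^{3/4}\sigma/\sqrt n$ w.h.p. Hence $|wv_j|>\sigma/\sqrt n$ for at most $CL^{3/2}$ indices $j$. This is less than $k/2$, because $k\ge L^2$.

The number of indices with $|g_j|>4\sqrt{\log L}$ is binomial with mean at most $2dL^{-8}=o(k)$. By the Chernoff bound, it is less than $k/2$ except with probability $2^{-k/2}\le R^{-3}$. Thus fewer than $k$ coordinates of $B-A$ exceed the stated bound. ∎

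*Proof of Proposition A.5.* First suppose $\sigma<1/R$. Lemmas A.7 and A.8 give $\|h\|_2\le1/R$ and $s\le C/R$, so $\|\psi_l\|_\infty\le CL^{1/4}/R$ for $l=1,2$. W.h.p. the last step then moves each coordinate by at most $CL/R$. The final error is at most $CL/R\le1/r$.

Now suppose $\sigma\ge1/R$. We have $\|\mathrm{Top}(D)-D\|_\infty=|D|_{(k)}$, and the projection does not increase the error. Therefore

$$\|\hat\theta-\theta^*\|_\infty\le\|B-h\|_\infty+|B-A|_{(k)}+\frac{\Delta}{\sqrt{2\rho}}\|N\|_\infty.\tag{9}$$

*First term.* By (6), (8) and Lemma A.9, $\|\mathbb EB-h\|_\infty=o(t^*)$. Gaussian integration by parts in the $j$-th feature $x_{(j)}$ gives

$$\mathbb E[\psi_2(z)^2x_{(j)}^2]=\mathbb E\psi_2(z)^2+2h_j\,\mathbb E[\psi_2(z)\psi_2'(z)x_{(j)}]\le(1+o(1))\,\sigma^2/\mathcal I,$$

since $|h_j|\cdot J\cdot CL^{1/4}\sigma=o(\sigma^2)$.

Set the summands of $B_j$ with $|x_{ij}|>4\sqrt L$ to zero. W.h.p. there are none. This changes the mean by at most $CL\sigma R^{-8}$, and it bounds every summand by $CL\sigma$. By Bernstein's inequality and a union bound over $j$, except with probability $\beta/2$,

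$$\|B-h\|_\infty\le(1+o(1))\,\sigma\sqrt{\frac{2\log(4d/\beta)}{n'\,\mathcal I}}+\frac{CL^2\sigma}{n}+o(t^*).$$

By (5), $CL^2\sigma/n=o(t^*)$. Also $\log(4d/\beta)=(1+o(1))\log(d/\beta)$.

*Second term.* This is bounded by Lemma A.10.

*Third term.* We have $\lambda\sqrt{kL}\,\|\psi_2-\psi_1\|_\infty\le CL^{-1/4}\sigma\sqrt d$, so the correction contributes a negligible amount to $\Delta$. Lemmas A.2 and A.9 give, w.h.p.,

$$\frac{\Delta}{\sqrt{2\rho}}\|N\|_\infty\le(1+2\eta+o(1))\,\frac{\sigma\sqrt{2d/\rho}}{n'\,\mathcal V}\,(\pi+5\eta+o(1)).$$

Substituting the three bounds into (9) and using $n'\ge(1-\eta)n$ completes the proof. ∎

## B Proof of the Lower Bound

The proof has two parts. First, an estimator with maximum error $t$ must leave room for the largest sampling error in almost every coordinate. Second, privacy requires the remaining room to be at least the second term of $t^*$.

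We keep the conventions for $C$ and $o(1)$, and we may assume that $\eta$ is small. Measure $y_i$, $\theta^*$, $r$ and $t$ in units of $\sigma$, leaving $L$ unchanged. Then $t^*=u_*+\pi\kappa$, where

$$u_*=\sqrt{\frac{2\log(d/\beta)}{n\,\mathcal I}},\qquad\kappa=\frac{\sqrt{2d/\rho}}{n\,\mathcal V}.$$

Let $u=(1-\eta)u_*$. Draw the true parameter $\theta$ from the prior $\varpi(\theta)=\prod_j\frac1r\cos^2\frac{\pi\theta_j}{2r}$ on $[-r,r]^d$. This prior satisfies $\mathbb E\|\nabla\log\varpi\|_2^2=d\pi^2/r^2$. Let $E=\hat\theta-\theta$, so that $\mathbb P[\|E\|_\infty>t]\le\beta$.

**Lemma B.1.** *Let $e_j$ be the $j$-th basis vector, and let*

$$\Lambda_j=\frac{\varpi(\theta-ue_j)}{\varpi(\theta)}\prod_{i=1}^n\frac{p(\xi_i+ux_{ij})}{p(\xi_i)}.$$

*Then $\mathbb P[\Lambda_j\ge(\beta/d)^{1-\eta}]=1-o(1)$. The same holds with $-u$ in place of $u$.*

*Proof.* Since $u/r\le1/K$, the ratio of priors is at least $\frac12$ with probability $1-o(1)$.

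For $q\in\{2,3\}$ and $y\in\mathbb R$,

$$\int\big|p^{1/q}(z+y)-p^{1/q}(z)\big|^q\,\mathrm dz\le\frac{|y|^q}{q^q}\int\frac{|p'|^q}{p^{q-1}}.\tag{10}$$

To see this, apply the fundamental theorem of calculus and Jensen's inequality to $(p+\epsilon)^{1/q}$, and let $\epsilon\to0$.

Put $Y_i=\sqrt{p(\xi_i+ux_{ij})/p(\xi_i)}-1$ and $H=u^2\mathcal I/4$. The case $q=2$ gives $\mathbb EY_i\ge-H/2$ and $\mathbb EY_i^2\le H$. The case $q=3$ and Markov's inequality give $\mathbb P[|Y_i|>\eta]\le Cu^3$. Since $nu^3\le CL^{3/2}/\sqrt n=o(1)$, all the $|Y_i|$ are at most $\eta$ with probability $1-o(1)$.

We have $2nH=(1-\eta)^2\log(d/\beta)\to\infty$. Both $\sum_iY_i$ and $\sum_iY_i^2\,\mathbb 1[|Y_i|\le\eta]$ have variance at most $nH$. By Chebyshev's inequality, with probability $1-o(1)$,

$$2\sum_i\log(1+Y_i)\ge2\sum_iY_i-(1+2\eta)\sum_iY_i^2\ge-(1+\eta+o(1))\,2nH.$$

The lemma follows because $(1+\eta)(1-\eta)^2<1-\eta$. ∎

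**Lemma B.2.** *We have $\frac1d\sum_j\mathbb P[|E_j|>t-u]=o(1)$. In particular, $t\ge u$ for large $K$.*

*Proof.* Let $\mathcal A_j$ be the event that $E_j>t$ and $|E_l|\le t$ for all $l\ne j$. These events are disjoint, and each is a failure of the estimator. Hence $\sum_j\mathbb P[\mathcal A_j]\le\beta$.

In the integral defining $\mathbb P[\mathcal A_j]$, substitute $\theta-ue_j$ for $\theta$, keeping the data and the output fixed. This increases $E_j$ by $u$ and, where the joint density is positive, multiplies it by $\Lambda_j$. By Lemma B.1,

$$\begin{aligned}\mathbb P[\mathcal A_j]&\ge\mathbb E\big[\Lambda_j\,\mathbb 1[E_j>t-u\text{ and }|E_l|\le t\text{ for all }l\ne j]\big]\\&\ge(\beta/d)^{1-\eta}\big(\mathbb P[E_j>t-u]-\beta-o(1)\big).\end{aligned}$$

Summing over $j$ gives

$$\frac1d\sum_j\mathbb P[E_j>t-u]\le(\beta/d)^\eta+\beta+o(1)=o(1).$$

The same argument with $-u$ handles $-E_j$. ∎

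Privacy enters only through the next lemma.

**Lemma B.3.** *Let $F=F(E)\in\mathbb R^d$ have entries bounded by $1/\eta$ in absolute value, and let $M=\mathbb E\|F\|_2^2/d$. Define $b_i(z)=\mathbb E[\langle F,x_i\rangle\mid\xi_i=z]$. There is $\rho_0(\eta)>0$ such that, if $\rho\le\rho_0$, then for all $i$ and $z$,*

$$|b_i(z)|\le(1+\eta)\sqrt{\rho d/2}\,\sqrt{M+\eta}.$$

*Proof.* Draw $\theta$, the dataset, and an independent $x\sim\mathcal N(0,I_d)$. Form two more datasets by replacing record $i$ with $(\pm x,\pm\langle\theta,x\rangle+z)$. Let $\mathbb E_0$, $\mathbb E_+$ and $\mathbb E_-$ denote expectation over the output on the original dataset and on these two. With $X=\langle F,x\rangle$,

$$2b_i(z)=\mathbb E\,[\mathbb E_+X-\mathbb E_-X].$$

The three datasets are pairwise neighbors. By zCDP at order 2, the $\chi^2$-divergence between any two of the output distributions is at most $\chi=e^{2\rho}-1$. Cauchy–Schwarz gives

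$$(\mathbb E_+X-\mathbb E_-X)^2\le\chi\,\mathbb E_-X^2,\qquad\mathbb E_-X^2\le\mathbb E_0X^2+\sqrt{\chi\,\mathbb E_0X^4}.$$

On the original dataset, $x$ is independent of $F$. Hence $\mathbb E\,\mathbb E_0X^2=dM$ and $\mathbb E\,\mathbb E_0X^4\le3d^2/\eta^4$. By Jensen's inequality,

$$4b_i(z)^2\le\chi d\,\big(M+\sqrt{3\chi}/\eta^2\big).$$

The claim follows because $\chi/(2\rho)\to1$ as $\rho\to0$. ∎

*Proof of Theorem 1.2.* If $\rho>\rho_0$, then $\kappa/u_*\le C\sqrt{d/n}=o(1)$, and the bound $t\ge u$ from Lemma B.2 suffices. So assume $\rho\le\rho_0$.

Fix any $w>t-u\ge0$, and define

$$\gamma=\frac{(1-\eta)\pi}{2w},\qquad\phi(y)=\tan(\gamma\,\mathrm{clip}_w(y)),\qquad F_j=\phi(E_j).$$

Then $|\phi|\le\cot(\eta\pi/2)\le1/\eta$. Also $\phi'=\gamma(1+\phi^2)$ on $(-w,w)$, and $\phi'=0$ outside $[-w,w]$. With $M$ as in Lemma B.3, Lemma B.2 gives

$$\sum_j\mathbb E\,\phi'(E_j)\ge\gamma d\,(1+M-o(1)).\tag{11}$$

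The joint density of $\theta$ and the labels, given the features, is $\varpi(\theta)\prod_ip(y_i-\langle\theta,x_i\rangle)$. It is absolutely continuous in each $\theta_j$ and vanishes at $\theta_j=\pm r$. Integrate by parts in each $\theta_j$, with the data and the output fixed. Cauchy–Schwarz and Lemma B.3 then give

$$\begin{aligned}\sum_j\mathbb E\,\phi'(E_j)&=\mathbb E\langle F,\nabla\log\varpi(\theta)\rangle-\sum_{i=1}^n\int b_i(z)\,p'(z)\,\mathrm dz\\&\le\frac{\pi d\sqrt M}{r}+(1+\eta)\,n\mathcal V\sqrt{\rho d/2}\,\sqrt{M+\eta}.\end{aligned}$$

We have $n\mathcal V\sqrt{\rho d/2}=d/\kappa$ and $\pi/r\le1/(K\kappa)$. Also $\sqrt{M+\eta}\le(1+M+\eta)/2$. Comparing with (11), for large $K$,

$$\gamma\,(1+M-\eta)\le\frac{1+2\eta}{2\kappa}\,(1+M+\eta).$$

Hence $\gamma\le(1+O(\eta))/(2\kappa)$, which means that $w\ge(1-O(\eta))\pi\kappa$. Letting $w$ decrease to $t-u$ gives

$$t\ge(1-\eta)u_*+(1-O(\eta))\pi\kappa\ge(1-O(\eta))\,t^*.$$

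Dividing $\eta$ by an absolute constant completes the proof. ∎
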